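# A Short Proof of the Coverage and Length of a Non-Asymptotic Confidence Set for Circular Means

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hotz, Kelma and Wieditz constructed a confidence set for the mean of independent, identically distributed data on the circle which adapts to the variance perpendicular to the mean direction. We give a short, self-contained proof of their main result, for the same set. One tail bound, obtained from a stopping argument of Zhu and Duchi and from Jensen's inequality, replaces two inequalities of Hoeffding and the separate error bound for the variance. Two integral formulas replace four monotonicity lemmas. Coverage is proved for every distribution and sample size. Two asymptotic claims, both for a unique mean, need correction. The opening angle is $O(n^{-1/2})$, but it is $o(n^{-1/2})$ only if the perpendicular variance vanishes. The comparison with the asymptotic confidence set holds for positive perpendicular variance and a small enough stopping tolerance, and neither condition can be dropped.

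## 1. Introduction

Compass bearings and times of day are naturally recorded as points on the unit circle $\mathsf S^1=\{z\in\mathbf C:|z|=1\}$. Let $Z_1,Z_2,\dots$ be independent copies of a random variable $Z$ with values in $\mathsf S^1$. A bar will denote an average, as in $\bar Z_n=\frac1n\sum_{k=1}^nZ_k$.

The *set of circular population means* $\mu$ consists of the minimisers of $\mathbf E|Z-\zeta|^2$ over $\zeta\in\mathsf S^1$. It is the whole circle if $\mathbf EZ=0$. Otherwise it is the single point $\mathbf EZ/|\mathbf EZ|$, which we also call $\mu$ and estimate by $\hat\mu_n=\bar Z_n/|\bar Z_n|$. In the latter case, put

$$
\sigma^2=\mathbf E\big(\operatorname{Im}(\mu^{-1}Z)\big)^2 .
$$

This *perpendicular variance* has the empirical counterpart $V_n(\zeta)=\frac1n\sum_{k=1}^n(\operatorname{Im}(\zeta^{-1}Z_k))^2$, defined for every $\zeta\in\mathsf S^1$. The usual asymptotic $(1-\alpha)$-confidence set is the arc around $\hat\mu_n$ with opening angle

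$$
\delta_A=\frac{q\sqrt{V_n(\hat\mu_n)}}{\sqrt n\,|\bar Z_n|},\tag{1}
$$

where $q$ is the standard normal $(1-\frac\alpha2)$-quantile.

This arc carries no guarantee for finite $n$. Sets which do carry one were obtained from Chebyshev's inequality in [2] and, on spheres, in [3]. Continuing [4], Hotz, Kelma and Wieditz [1] constructed a set $C_V$ which uses an estimate of $\sigma^2$. Their main result [1] (Proposition 2) states that $C_V$ has the prescribed coverage and is asymptotically longer than the arc above by at most an explicit factor. Their proof applies Hoeffding's inequalities [5] (Theorems 1 and 3) to the mean and to the variance separately. It relies on four monotonicity lemmas, two of them proved by implicit differentiation, and ends with a series expansion.

Our aim is a simpler proof for the same set. We show that a single event controls the mean and the variance together. The only tools are Markov's and Jensen's inequalities and the strong law of large numbers.

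The event comes from a maximal inequality, Lemma 1 below, which was conjectured by Wang and Zhao [6] and Gaffke [7]. It was proved by Ming et al. [8] (Theorem 3.3) and by Zhu and Duchi [9] (Theorem 3.1), and we reproduce the short argument of [9] in full. Bounding the same statistic by empirical moments, as in the first step of Lemma 2, is an idea of Honda and Takemura [10]. Our contribution is the comparison with both of Hoeffding's exponents at once, and the proof which results from it.

Two assertions of [1] (Proposition 2) are not correct as printed.

- Part (iii) claims $\sqrt n\,\delta_V\to0$ for the opening angle $\delta_V$ of $C_V$. This is true only if $\sigma=0$. In general $\sqrt n\,\delta_V$ is bounded, which is also what the argument in [1] shows.
- Part (iv) requires $\sigma>0$ and a condition on the stopping tolerance $\varepsilon$ of the algorithm. For $\alpha=5\%$, any $\varepsilon\le0.09$ will do.

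We recall the construction in Section 2, derive the tail bound in Section 3, and prove the main result in Section 4. Section 5 shows that the corrections are needed, and Section 6 compares the two proofs.

## 2. Construction Using Two Integrals

For $s\in[0,1]$, $r\in(0,1]$ and $v\in[0,r]$, let

$$
H(s,r)=\int_0^s\frac{s-x}{(r+x)(1-x)}\,dx=\frac{(r+s)\ln(1+\frac sr)+(1-s)\ln(1-s)}{1+r},\tag{2}
$$

$$
K(v,r)=\int_v^r\frac{t-v}{t(1-t)}\,dt=v\ln\frac vr+(1-v)\ln\frac{1-v}{1-r}.\tag{3}
$$

The closed forms follow by partial fractions, with $0\ln0=0$ and $K(1,1)=0$. They are the exponents used in [1]. The integrals are the standard representation of a Kullback–Leibler divergence through a variance function, and everything we need can be read off from them.

The function $H$ decreases in $r$. It increases strictly in $s$, from $0$ to $\ln(1+\frac1r)\ge\ln2$. For $v<1$, the function $K$ increases strictly in $r$, from $0$ to $\infty$. Hence, for $0<c<\ln2$, the equations

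$$
H\big(w_c(r),r\big)=c,\qquad K\big(v,u_c(v)\big)=c
$$

have unique solutions $w_c(r)\in(0,1)$ and $u_c(v)\in(v,1)$. We set $u_c(1)=1$. Moreover, *$w_c(r)$ increases with $c$ and with $r$, and $u_c(v)$ increases with $c$.*

The denominator in (2) lies between $r(1-s)$ and $\min\{1,r+s\}$, and the one in (3) is at most $\frac14$. Writing $w=w_c(r)$, we obtain

$$
2c\,r(1-w)\le w^2\le2c\min\{1,r+w\},\qquad 0\le u_c(v)-v\le\sqrt{c/2}.\tag{4}
$$

Now fix $\alpha\in(0,1)$ and a tolerance $\varepsilon\in(0,1)$, and put

$$
L=\ln\frac4\alpha,\qquad L'=\ln\frac8{3\alpha}<L,\qquad \ell=\frac Ln,\qquad \ell'=\frac{L'}n .
$$

If $\alpha>2^{2-n}$, i.e., if $\ell<\ln2$, define

$$
s_0=w_\ell(1),\qquad s_p=w_{\ell'}(1),\qquad \widehat{\sigma^2}(\zeta)=u_\ell\big(V_n(\zeta)\big).
$$

By the closed forms in (2) and (3), these are the quantities of the same names in [1], and $w_\ell(r)$ is their $w(\frac\alpha4,r)$; see [1] (Equations (6), (9) and (10)). For $0<s<|\bar Z_n|$, let

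$$
A(s)=\big\{\zeta\in\mathsf S^1:|\operatorname{Arg}(\zeta^{-1}\hat\mu_n)|<\arcsin(s/|\bar Z_n|)\big\}.
$$

**Algorithm 1** (from [1]).

1. If $\alpha\le2^{2-n}$ or $|\bar Z_n|\le\sqrt2s_0$, return the *trivial* sets $C_H=C_V=\mathsf S^1$.
2. Otherwise, set $C_H=A(s_p)$, $s_V\leftarrow s_p$ and $r\leftarrow1$.
3. While $\sup_{\zeta\in A(s_V)}\widehat{\sigma^2}(\zeta)<r-\varepsilon$, replace $r$ by this supremum and then set $s_V\leftarrow w_\ell(r)$.
4. Return $C_H$ and $C_V=A(s_V)$. The opening angle of $C_V$ is $\delta_V=\arcsin(s_V/|\bar Z_n|)$.

Our $r$ is called $\widehat{\sigma^2_{\max}}$ in [1]. The loop ends after at most $1/\varepsilon$ passes, and $s_V\le s_0$ throughout.

## 3. Estimating the Variance Without a Union Bound

In this section, $U_1,\dots,U_n$ are independent random variables with values in $[-1,1]$ and $\mathbf EU_k\le0$. Put

$$
m=\bar U_n,\qquad v=\frac1n\sum_{k=1}^nU_k^2,\qquad M(\lambda)=\prod_{k=1}^n(1+\lambda U_k),\qquad M^*=\max_{0\le\lambda\le1}M(\lambda).
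$$

**Lemma 1** ([8,9]). *For every $a>1$, we have $\mathbf P(M^*\ge a)\le1/a$.*

**Proof.** Let $T$ be the first $\lambda\in[0,1]$ with $M(\lambda)\ge a$, and let $T=1$ if there is none. Let $T_k$ be the value of $T$ when $U_k$ is replaced by $0$. All factors of $M$ are non-negative, so $T\le T_k$ if $U_k\ge0$, and $T\ge T_k$ if $U_k\le0$. The product rule therefore gives

$$
M(T)-1=\sum_{k=1}^nU_k\int_0^T\prod_{j\ne k}(1+\lambda U_j)\,d\lambda\le\sum_{k=1}^nU_k\int_0^{T_k}\prod_{j\ne k}(1+\lambda U_j)\,d\lambda .
$$

The last integral is bounded, non-negative and independent of $U_k$. Hence $\mathbf EM(T)\le1$. Since $M(T)\ge0$ always, and $M(T)\ge a$ when $M^*\ge a$, Markov's inequality finishes the proof. □

The next lemma is deterministic. It shows that $M^*$ dominates both exponents of Section 2.

**Lemma 2.** *Let $m>0$ and $b=\frac{m+v}{1+m}$. Then $\max\{m,v\}\le b\le1$, and*

$$
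\frac1n\ln M^*\ge\max\big\{H(m,b),\,K(v,b)\big\}.
$$

**Proof.** The bounds on $b$ follow from $m^2\le v\le1$. For $0\le\lambda<1$, let $g(\lambda)=\frac1n\ln M(\lambda)$. The weights $\frac{1+U_k}{n(1+m)}$ sum to one, and the weighted mean of the $U_k$ is $b$. Jensen's inequality for the convex function $y\mapsto1/(1+\lambda y)$ gives

$$
1+(1-\lambda)g'(\lambda)=\frac1n\sum_{k=1}^n\frac{1+U_k}{1+\lambda U_k}\ge\frac{1+m}{1+\lambda b},
\qquad\text{i.e.,}\qquad
g'(\lambda)\ge\frac{m-\lambda b}{(1-\lambda)(1+\lambda b)} .
$$

Integrating over $0\le\lambda<m/b$ and substituting $x=\lambda b$, we find

$$
\frac1n\ln M^*\ge I:=\int_0^m\frac{m-x}{(b-x)(1+x)}\,dx .
$$

Since $(b-x)(1+x)\le(b+x)(1-x)$ for $x\ge0$, Equation (2) shows that $I\ge H(m,b)$.

Next, $v=b-(1-b)m$. If $b=1$, then $v=1$ and $K(v,b)=0\le I$. Otherwise, substituting $t=b-(1-b)x$ in (3) yields

$$
K(v,b)=\int_0^m\frac{(1-b)(m-x)}{(b-x+bx)(1+x)}\,dx\le I .\qquad\square
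$$

**Proposition 1.** *For $0<c<\ln2$,*

$$
\mathbf P\big(m\ge w_c(u_c(v))\big)\le e^{-nc},\qquad\text{and hence}\qquad\mathbf P\big(m\ge w_c(1)\big)\le e^{-nc}.
$$

**Proof.** By Lemma 1, it suffices to show that $M^*<e^{nc}$ implies $m<w_c(u_c(v))$. This is clear if $m\le0$. Otherwise, Lemma 2 gives $K(v,b)<c$ and $H(m,b)<c$. Thus $b\le u_c(v)$ and $m<w_c(b)\le w_c(u_c(v))$. □

## 4. Coverage and Length

We can now prove [1] (Proposition 2), with the two corrections announced in Section 1. Statements about $s_V$ and $\delta_V$ refer to the case in which $C_V$ is not trivial.

**Proposition 2.** *Let $Z_1,Z_2,\dots$ be independent copies of a random variable $Z$ on $\mathsf S^1$, let $\alpha,\varepsilon\in(0,1)$, and let $C_H$ and $C_V$ be given by Algorithm 1.*

(i) *For every $n$, we have $\mathbf P(\mu\subseteq C_H\cap C_V)\ge1-\alpha$. In particular, if $\mathbf EZ=0$, then $C_V=\mathsf S^1$ with probability at least $1-\alpha$.*

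(ii) *$s_V\le s_0\le\sqrt{2L/n}$.*

(iii) *If $\mathbf EZ\ne0$, then $\mathbf P(C_V=\mathsf S^1)$ tends to zero exponentially fast, and $\delta_V=O(n^{-1/2})$ a.s. Moreover, $\sqrt n\,\delta_V\to0$ a.s. if $\sigma=0$, whereas $\liminf\sqrt n\,\delta_V>0$ a.s. if $\sigma>0$.*

(iv) *If $\mathbf EZ\ne0$, $\sigma>0$ and $\sigma^2\notin[1-\varepsilon,L'/L)$, then*

$$
\limsup_{n\to\infty}\frac{\delta_V}{\delta_A}\le\frac{\sqrt{-2\ln\frac\alpha4}}{q}\qquad\text{a.s.}
$$

*The excluded interval is empty whenever $\varepsilon\le\ln\frac32\big/\ln\frac4\alpha$.*

**Proof.** For (i), we may assume $\alpha>2^{2-n}$. Choose a circular population mean $\zeta$ and write $\zeta^{-1}Z_k=X_k+iY_k$, so that $\mathbf EX_k=|\mathbf EZ|$ and $\mathbf EY_k=0$.

If $\mathbf EZ=0$, apply Proposition 1 with $c=\ell$ to the four sequences $\pm X_k$ and $\pm Y_k$. This gives $\mathbf P(|\bar Z_n|>\sqrt2s_0)\le4\cdot\frac\alpha4=\alpha$, as required.

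If $\mathbf EZ\ne0$, apply it with $c=\ell$ to $-X_k$, and with $c=\ell'$ to $\pm Y_k$. Outside an event of probability at most $\frac\alpha4+2\cdot\frac{3\alpha}8=\alpha$,

$$
\bar X_n>-s_0,\qquad|\bar Y_n|<w_{\ell'}\big(u_{\ell'}(V_n(\mu))\big)\le\min\big\{s_p,\;w_\ell\big(\widehat{\sigma^2}(\mu)\big)\big\}.\tag{5}
$$

Assume (5). Trivial sets contain $\mu$, so assume also that $|\bar Z_n|>\sqrt2s_0$. Since $|\bar Y_n|<s_0$, we have $|\bar X_n|>s_0$, and therefore $\bar X_n>0$. Consequently, $\mu\in A(s)$ if and only if $|\bar Y_n|<s$. In particular, $\mu\in A(s_p)=C_H$.

Whenever $\mu$ lies in the current arc, a pass through the loop produces $r\ge\widehat{\sigma^2}(\mu)$. Then $w_\ell(r)>|\bar Y_n|$ by (5), so $\mu$ lies in the next arc as well. Hence $\mu\in C_V$.

Part (ii) follows from (4).

For (iii), let $n$ be so large that $s_0$ is defined and $t=(|\mathbf EZ|-\sqrt2s_0)/2$ is positive. The variables $U_k=(|\mathbf EZ|-X_k)/2$ are centred and lie in $[-1,1]$. If $C_V=\mathsf S^1$, then $\bar U_n\ge t$, and $t\ge w_{t^2/2}(1)$ by (4). Proposition 1 gives $\mathbf P(C_V=\mathsf S^1)\le e^{-nt^2/2}$, where $t\to|\mathbf EZ|/2$.

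The rest of the proof takes place on the almost sure event that $\bar Z_n\to\mathbf EZ$ and $V_n(\mu)\to\sigma^2$. There, $C_V$ is eventually non-trivial and $A(s_0)$ shrinks to $\mu$. Since $|V_n(\zeta)-V_n(\mu)|\le2|\zeta-\mu|$, both $V_n(\zeta)$ and, by (4), $\widehat{\sigma^2}(\zeta)$ tend to $\sigma^2$ uniformly in $\zeta\in A(s_0)$. So every supremum computed by the algorithm equals $\sigma^2+o(1)$. Now (4) gives

$$
ns_V^2=\begin{cases}2L\sigma^2+o(1)&\text{if the loop is entered,}\\ 2L'+o(1)&\text{otherwise.}\end{cases}\tag{6}
$$

The first case holds for all large $n$ if $\sigma^2<1-\varepsilon$, and the second if $\sigma^2>1-\varepsilon$. Furthermore, by (1) and $\arcsin x\sim x$,

$$
\sqrt n\,\delta_V=\frac{\sqrt n\,s_V}{|\mathbf EZ|}+o(1),\qquad\sqrt n\,\delta_A\to\frac{q\sigma}{|\mathbf EZ|}.\tag{7}
$$

Equations (6) and (7) give the remaining claims of (iii).

In (iv), either $\sigma^2<1-\varepsilon$ or $L'\le L\sigma^2$. In both cases (6) yields $\limsup ns_V^2\le2L\sigma^2$, and the claim follows from (7). □

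## 5. Example: Two Points of Equal Mass

Let $Z=e^{\pm i\theta}$ with probability $\frac12$ each, where $0\le\theta<\frac\pi2$. Then $\mu=1$ is unique, and $\sigma^2=\sin^2\theta$ can take any value in $[0,1)$. Equations (6) and (7) show why the statement of [1] has to be corrected.

- If $0<\sigma^2<1-\varepsilon$, then $\sqrt n\,\delta_V\to\sqrt{2L}\tan\theta\ne0$ a.s. The case $\theta=10^\circ$ is the first simulation of [1]. The ratio $\delta_V/\delta_A$ converges to $\sqrt{2L}/q$, so the bound in (iv) is attained.
- If $\sigma=0$, then $\delta_A=0<\delta_V$, so the ratio in (iv) is not finite.
- If $1-\varepsilon<\sigma^2<L'/L$, the loop is eventually never entered. Then $\delta_V/\delta_A\to\sqrt{2L'}/(q\sigma)$, which exceeds the bound in (iv). Such a $\theta$ exists for every $\varepsilon>\ln\frac32/\ln\frac4\alpha$.

## 6. Discussion

The proof in [1] divides $\alpha$ into four equal parts: one for $\bar X_n$, one for each tail of $\bar Y_n$, and one for the variance. A union bound of this kind is also the classical route to empirical Bernstein inequalities [11]. Proposition 1 makes the last part unnecessary. The two-sided bound (4) then does the work of the series expansion.

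This also settles a point which [1] passes over. Algorithm 1 starts from $C_H$, so the argument needs $|\bar Y_n|<s_p$ as well. That follows from the four bounds of [1] when $w_\ell(\sigma^2)\le s_p$. For $\sigma^2$ close to $1$ it does not, and adding up the error probabilities given there yields $\frac54\alpha$. In (5), both bounds on $|\bar Y_n|$ come from the same event, and the total is $\alpha$ for every distribution.

Finally, (5) shows that $\ell$ may be replaced by $\ell'$ in the definition of $\widehat{\sigma^2}$ and in the loop without loss of coverage. For a unique mean with $0<\sigma^2<1-\varepsilon$ and $\alpha=5\%$, this lowers the limit of $\delta_V/\delta_A$ from about $1.51$ to about $1.44$. We do not claim that this is optimal; see [8,9] for sharper procedures for means on the real line.
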